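# RADIUS AND MODULUS OF LOCAL ERROR BOUNDS FOR CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A lower bound on the subgradients of a function on a ball around a minimizer yields an error bound. In Banach spaces the standard theorems yield it on a smaller ball, usually of half the radius. We ask how much must be given up when the function is convex. If the radius is divided by $\rho\ge1$, we show that linear and nonlinear error bounds hold with the loss of a factor $k_X(\rho)$, defined by the radial retraction of the space $X$. For linear error bounds this factor is exact in every $X$, and radius and modulus are interchangeable: $k_X(\rho)\le K$ if and only if $k_X(K)\le\rho$. For every subgradient bound that is a positive, continuous, nondecreasing function of the distance to the minimizers, the least loss of modulus alone and the least loss of radius alone both equal the Lipschitz constant of the radial retraction. In dimension at least three, nothing is lost exactly when $X$ is a Hilbert space. For each $\rho$ we also find the best nonlinear error bound valid in all Banach spaces.

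**Key words:** *error bounds, nonlinear error bounds, weak sharp minima, radial retraction, characterizations of Hilbert space*

**Mathematics Subject Classification:** *49J52, 90C25, 46B20*

## 1 Introduction

Let $X$ be a real Banach space with $\dim X\ge2$, let $f:X\to\mathbb R\cup\{+\infty\}$ be proper, lower semicontinuous and convex, and let $\bar x$ belong to the set $E$ of its minimizers. By a *gauge* we mean a nondecreasing function $\phi$ that vanishes on $(-\infty,0]$ and is positive and continuous on $(0,\infty)$. We put $\Phi(t):=\int_0^t\phi$. Given $\varepsilon>0$ and $\rho,K\ge1$, we compare the condition
$$\phi(\mathrm d(x,E))\le\|v\|_*\quad\forall\,v\in\partial f(x),\ \forall\,x\in\mathbb B(\bar x,\rho\varepsilon)\tag{1}$$
with the error bound
$$\Phi(\mathrm d(x,E))\le K\,[f(x)-\inf f]\quad\forall\,x\in\mathbb B(\bar x,\varepsilon).\tag{2}$$
The *constant gauge*, equal to $1$ on $(0,\infty)$, gives linear error bounds. The function $\Phi(\|\cdot\|)$ shows that no $K<1$ can be expected.

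**Definition 1.1.** *The pair $(\rho,K)$ is $\phi$-admissible for $X$ if (1) implies (2) for all such $f$, $\bar x$ and $\varepsilon$.*

Zhang [14, Theorem 2.1] obtained an error bound from (1) with $\rho=2$, without convexity, with $\sup_{0<\lambda\le t}\lambda\phi(t-\lambda)$ in place of $\Phi(t)$. For the linear case see Wu and Ye [13]. The function $\Phi$ appears in Corvellec and Motreanu [4] and in the local results of Azé and Corvellec [2]. In their unified account, Cuong and Kruger [5, Theorem 3.2 and Remark 4] describe a trade-off between radius and modulus for linear error bounds of lower semicontinuous functions. In our notation it is $K=1/(\rho-1)$ for $1<\rho\le2$, which degenerates as $\rho\downarrow1$. For convex functions on a Hilbert space, Bolte, Nguyen, Peypouquet and Suter [3, Theorem 5] work on a single ball, because the subgradient flow does not leave it.

Our question comes from comparing two statements in [14]. Corollary 2.3 there uses the radii $2\varepsilon$ and $\varepsilon$. Corollary 3.4, which is deduced from it for convex functions, has the same $\varepsilon$ on both sides. Read literally, it says that $(1,1)$ is admissible for the constant gauge in every Banach space. This fails in $\ell_\infty^2$ for
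$$f(x_1,x_2):=\max\{0,\ (2x_2-x_1)/3,\ x_1-6/5\}.$$
Indeed, on $\mathbb B(0,1)\setminus E$ the gradient has dual norm $1$. However, $x_2\le3/5$ on $E$, so $\mathrm d((1,1),E)\ge2/5>1/3=f(1,1)$.

Which pairs, then, are admissible? The answer involves the radial retraction $\pi_R(y):=y/\max\{1,\|y\|/R\}$.

**Definition 1.2.** *The trade-off function of $X$ is*
$$k_X(\rho):=\sup\left\{\frac{\|x-\pi_\rho(y)\|}{\|x-y\|}:\ \|x\|\le1,\ y\ne x\right\},\qquad\rho\ge1.\tag{3}$$
*We write $k(X):=k_X(1)$.*

Since $\pi_\rho$ is $2$-Lipschitz, $1\le k_X\le2$. By scaling,
$$\|x-\pi_{\rho r}(y)\|\le k_X(\rho)\|x-y\|\quad\text{whenever }\|x\|\le r.\tag{4}$$
The number $k(X)$ is the Lipschitz constant of $\pi_1$: if $\|x\|\le\|y\|$ and $c:=\max\{1,\|x\|\}$, then $\pi_1(x)=x/c$ and $\pi_1(y)=\pi_1(y/c)$. This constant is classical [6, 8, 11, 12].

We prove that $K\ge k_X(\rho)$ is sufficient for admissibility, for every gauge. It is necessary for the constant gauge, and for every gauge when $\rho=1$ or $K=1$. For convex functions, the factor $1/(\rho-1)$ can therefore be replaced in every Banach space by
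$$\left(\sqrt{2\rho}-\sqrt{\rho-1}\right)^2,\qquad1\le\rho\le2,$$
and by nothing smaller in general. At $\rho=5/4$ this is about $1.17$ instead of $4$.

Throughout, $\mathbb B(x,r)$ is a closed ball, $[0,q]$ is a segment and $\|\cdot\|_*$ is the dual norm. We use Ekeland's principle [7] in the following form. Suppose $h$ is lower semicontinuous and bounded below on a closed set $D$, $x\in D$, $h(x)<\infty$ and $\nu>0$. Then some $z\in D$ satisfies $h(z)+\nu\|z-x\|\le h(x)$ and minimizes $h+\nu\|\cdot-z\|$ over $D$.

Section 2 contains the sufficient condition, and Section 3 studies the function $k_X$. Section 4 gives the necessary conditions. Section 5 treats convex inequalities, weak sharp minima and the Kurdyka–Łojasiewicz inequality, and Section 6 concludes.

## 2 Nonlinear Error Bounds

In this section convexity is replaced by the weaker assumption that $f$ is *star-convex* at its minimizer $\bar x$:
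$$f(\bar x+t(y-\bar x))-f(\bar x)\le t\,[f(y)-f(\bar x)]\quad\forall\,y\in X,\ \forall\,t\in(0,1].\tag{5}$$
The subdifferential may be any one with the following property:

(P) If $z\in\operatorname{dom}f$ is a local minimizer of $f+\nu\|\cdot-z\|$, where $\nu>0$, then $\partial f(z)$ contains an element of norm at most $\nu$.

This holds for the subdifferential of a convex function, and it follows from the axioms in [14]. We begin with a standard decrease principle (compare the Basic Lemma of [9]).

**Lemma 2.1.** *Let $f$ be lower semicontinuous and bounded below, $f(z)<\infty$ and $\mu,\eta>0$. If all subgradients of $f$ at points of $B:=\mathbb B(z,\eta)$ have norm at least $\mu$, then $\inf_Bf\le f(z)-\mu\eta$.*

*Proof.* Otherwise $f(z)-\inf_Bf<\nu\eta$ for some $\nu\in(0,\mu)$. Ekeland's principle gives $z'$ with $\|z'-z\|<\eta$ that minimizes $f+\nu\|\cdot-z'\|$ over $B$. By (P) there is a subgradient at $z'$ of norm at most $\nu$, a contradiction. □

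For $s\in[0,1]$ and $d\in[0,\varepsilon]$ define
$$m_\rho(s):=1-(1-s)\min\Big\{1,\frac{\rho}{1+s}\Big\},\qquad\psi_{\rho,\varepsilon}(d):=\varepsilon\int_0^1\phi\big(d-\varepsilon m_\rho(s)\big)\,ds.\tag{6}$$
The function $m_\rho$ is an increasing homeomorphism of $[0,1]$, and $m_\rho(s)=s$ for $s\le\rho-1$.

**Theorem 2.2.** *Let $f$ be proper, lower semicontinuous and star-convex at a minimizer $\bar x$, and let $C$ be any set containing $\bar x$. Suppose that $\phi$ is a gauge, $\rho\ge1$ and*
$$\phi(\mathrm d(x,C))\le\|v\|_*\quad\forall\,v\in\partial f(x),\ \forall\,x\in\mathbb B(\bar x,\rho\varepsilon).\tag{7}$$
*Then*
$$f(x)-\inf f\ \ge\ \max\left\{\frac{\Phi(\mathrm d(x,C))}{k_X(\rho)},\ \psi_{\rho,\varepsilon}(\mathrm d(x,C))\right\}\quad\forall\,x\in\mathbb B(\bar x,\varepsilon).\tag{8}$$

*Proof.* We may assume $\bar x=0$ and $f(0)=0$. Fix $r\in(0,\varepsilon)$ and $x\in\operatorname{dom}f$ with $\|x\|\le r$. Put $d:=\mathrm d(x,C)\le r$, $R:=\rho r$ and
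$$M(s):=\min\{k_X(\rho)s,\ r\,m_\rho(s/r)\},\qquad0\le s\le r.$$
We claim that
$$f(x)\ge\int_0^r\phi(d-M(s))\,ds.\tag{9}$$

Let $0<\eta<\min\{1,\varepsilon-r\}$. Starting from $y_0:=x$ and $\lambda_0:=1$, we construct $y_j\in X$ and $\lambda_j\ge1$ such that $z_j:=y_j/\lambda_j$ lies in $\mathbb B(0,R)\cap\operatorname{dom}f$.

Suppose $y_j$ and $\lambda_j$ are given. The ball $\mathbb B(z_j,\eta/\lambda_j)$ is contained in $\mathbb B(0,\rho\varepsilon)$, so the subgradients on it have norm at least $\mu_j:=\phi(\mathrm d(z_j,C)-\eta)$. By Lemma 2.1 it contains a point $z'$ with
$$f(z')\le f(z_j)-(1-\eta)\mu_j\eta/\lambda_j.$$
(If $\mu_j=0$, take $z':=z_j$.) Set
$$y_{j+1}:=\lambda_jz',\qquad\lambda_{j+1}:=\max\{\lambda_j,\ \|y_{j+1}\|/R\}.$$
Then $\|y_{j+1}-y_j\|\le\eta$, and $z_{j+1}=(\lambda_j/\lambda_{j+1})z'$ lies in $\mathbb B(0,R)$. By (5),
$$\lambda_{j+1}f(z_{j+1})\le\lambda_jf(z')\le\lambda_jf(z_j)-(1-\eta)\eta\mu_j.$$
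Since $f\ge0$, summation gives
$$f(x)\ge(1-\eta)\,\eta\sum_{j\ge0}\mu_j.\tag{10}$$

Next we show that
$$\|z_j-x\|\le M(s)\quad\text{when }s:=j\eta\le r.\tag{11}$$
If $\lambda_j=1$, then $\|z_j-x\|\le s\le k_X(\rho)s$. Otherwise $\lambda_j=\|y_i\|/R$ for some $i\le j$, so that $y_i/\lambda_j=\pi_R(y_i)$. Then (4) gives
$$\|z_j-x\|\le\|\pi_R(y_i)-x\|+\|y_j-y_i\|\le k_X(\rho)\,i\eta+(j-i)\eta\le k_X(\rho)s.$$
In both cases $\lambda_j\le\max\{1,(r+s)/R\}$, and hence
$$\|z_j-x\|=\Big\|\frac{y_j-x}{\lambda_j}-\Big(1-\frac1{\lambda_j}\Big)x\Big\|\le r-\frac{r-s}{\lambda_j}\le r\,m_\rho(s/r).$$
This proves (11).

As $M$ and $\phi$ are nondecreasing, (10) and (11) give
$$f(x)\ge(1-\eta)\int_0^r\phi(d-M(s)-\eta)\,ds.$$
Gauges are lower semicontinuous, so Fatou's lemma yields (9) as $\eta\downarrow0$.

The integral in (9) is at least $\Phi(d)/k_X(\rho)$ and at least $\psi_{\rho,r}(d)$. For $x\in\mathbb B(0,\varepsilon)\cap\operatorname{dom}f$, apply these bounds at $(r/\varepsilon)x$, where the value of $f$ is at most $f(x)$. Letting $r\uparrow\varepsilon$ and using Fatou's lemma again, we obtain (8). □

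**Remarks.**

(a) The descent in the proof is pulled back into the ball after each step. The quantity that decreases is the perspective $\lambda f(y/\lambda)$ of $f$. For this reason all the retractions together cost no more than the single retraction $\pi_R(y_i)$.

(b) As in [14], the set $C$ need not be the set of minimizers.

## 3 The Trade-off Function

The two parameters in the inequality $k_X(\rho)>K$ appear to play different roles. The following lemma puts them on an equal footing.

**Lemma 3.1.** *Let $\rho,K\ge1$. Then $k_X(\rho)>K$ if and only if there exist $u,w\in\mathbb B(0,1)$, $\theta\in(0,1)$ and $a,b>0$ such that*
$$ab=\theta(1-\theta),\qquad\|\theta u+aw\|>\rho,\qquad\|\theta w-bu\|>K.\tag{12}$$

*Proof.* Suppose $\|x\|\le1$ and $\|x-\pi_\rho(y)\|>Kt$, where $t:=\|y-x\|>0$. Then $\|y\|>\rho$, and $\|x-\theta y\|>Kt$ for some $\theta\in(\rho/\|y\|,1)$. Put
$$u:=x,\quad w:=(y-x)/t,\quad a:=\theta t,\quad b:=(1-\theta)/t.$$
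Then $\theta u+aw=\theta y$ and $\theta w-bu=(\theta y-x)/t$, which gives (12).

Conversely, assume (12) and put $t:=a/\theta$, $x:=u$ and $y:=u+tw$. The same identities give $\theta\|y\|>\rho$ and $\|x-\theta y\|>Kt\ge K\|x-y\|$. The convex function $\sigma\mapsto\|x-\sigma y\|$ is thus larger at $\theta$ than at $1$, so it decreases on $[0,\theta]$. Evaluating it at $\rho/\|y\|$ gives $\|x-\pi_\rho(y)\|>K\|x-y\|$. Here $y\ne x$ because $\|y\|>1$. □

Recall that $X$ fails to be *uniformly nonsquare* if, for each $\delta>0$, there are unit vectors $u,w$ with $\|u\pm w\|>2-\delta$. Examples are $\ell_1^2$, $\ell_\infty^2$ and, by a theorem of James [10], all nonreflexive spaces.

**Theorem 3.2.** *The trade-off function has the following properties.*

(a) *For $\rho,K\ge1$, one has $k_X(\rho)\le K$ if and only if $k_X(K)\le\rho$. In particular, $k_X(\rho)=1$ if and only if $\rho\ge k(X)$. On $[1,k(X)]$ the function $k_X$ is continuous, decreasing and equal to its own inverse.*

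(b) *$k_{X^*}=k_X$.*

(c) *$k_X(\rho)\le(\sqrt{2\rho}-\sqrt{\rho-1})^2$ for $1\le\rho\le2$. Equality holds on this whole interval if $X$ is not uniformly nonsquare.*

*Proof.* (a) Replacing $(u,w,a,b)$ by $(w,-u,b,a)$ exchanges $\rho$ and $K$ in (12). This proves the equivalence, and $K=1$ gives the particular case.

Lemma 3.1 also shows that $k_X$ is nonincreasing, and right continuous because the inequalities in (12) are strict. Let $1<\rho'<\rho$. A quotient in the definition of $k_X(\rho')$ can exceed $1$ only if $\|x-y\|\ge\rho'-1$. Since $\|\pi_\rho(y)-\pi_{\rho'}(y)\|\le\rho-\rho'$, we get
$$k_X(\rho')\le k_X(\rho)+\frac{\rho-\rho'}{\rho'-1}.$$
So $k_X$ is continuous and maps $[1,k(X)]$ onto itself.

For $\rho$ in this interval, the equivalence gives $k_X(k_X(\rho))\le\rho$. Writing $\rho=k_X(\sigma)$, we also have $k_X(\rho)\le\sigma$, and therefore $k_X(k_X(\rho))\ge k_X(\sigma)=\rho$.

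(b) Let $(Z,Z')$ be either $(X,X^*)$ or $(X^*,X)$, and suppose that (12) holds in $Z$. Choose $u',w'$ in the unit ball of $Z'$ with
$$\langle u',\theta u+aw\rangle>\rho,\qquad\langle w',\theta w-bu\rangle>K.$$
Add $\tau>0$ times the second inequality to the first, and collect the terms in $u$ and in $w$. This gives
$$A(\tau)+\tau B(\tau)>\rho+\tau K,$$
where $A(\tau):=\|\theta u'-\tau bw'\|$ and $B(\tau):=\|\theta w'+(a/\tau)u'\|$.

We have $A(0)<\rho$ and $A(\tau)\to\infty$ as $\tau\to\infty$. At the largest $\tau$ with $A(\tau)=\rho$ we get $B(\tau)>K$. For a slightly larger $\tau$, both $A(\tau)>\rho$ and $B(\tau)>K$. Hence $(u',-w',\tau b,a/\tau)$ satisfies (12) in $Z'$ with the same $\theta$. Thus $k_{Z'}\ge k_Z$.

(c) If (12) holds, then $a>\rho-\theta$ and $b>K-\theta$. With $z:=\rho-\theta$, it follows that
$$K<h(\theta):=\theta+\frac{\theta(1-\theta)}{\rho-\theta}=3\rho-1-2z-\frac{\rho(\rho-1)}z.$$
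For $1\le\rho\le2$ the number $\sqrt{\rho(\rho-1)/2}$ lies in $[\rho-1,\rho)$. Therefore
$$\sup_{0<\theta<1}h(\theta)=3\rho-1-2\sqrt{2\rho(\rho-1)}=\big(\sqrt{2\rho}-\sqrt{\rho-1}\big)^2.$$

Conversely, if $1\le K<h(\theta)$, there are $a>\rho-\theta$ and $b>K-\theta$ with $ab=\theta(1-\theta)$. Let $u,w$ be unit vectors with $\|u\pm w\|>2-\delta$. A norming functional of $u+w$ exceeds $1-\delta$ at both $u$ and $w$, so $\|\theta u+aw\|\ge(1-\delta)(\theta+a)$. Likewise $\|\theta w-bu\|\ge(1-\delta)(\theta+b)$. For small $\delta$ we obtain (12). □

**Remark.** The statements about the single number $k(X)$ are essentially known. It equals $k(X^*)$, and it equals the metric projection bound of $X$ [8, 11]. It is less than $2$ exactly when $X$ is uniformly nonsquare [12]. Theorem 3.2 concerns the whole curve, of which $k(X)$ gives the two ends.

## 4 Necessary Conditions

All our examples come from one construction: a positively homogeneous function on a triangle, cut off just outside the ball on which (1) is required.

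**Lemma 4.1.** *Let $\phi$ be a gauge. Let $x,w$ be linearly independent with $\|w\|=1$, and let $L>0$ and $R>\|x\|$. Put $p(s):=x+sw$. Let $\gamma:[0,L)\to(0,\infty)$ be nonincreasing and right continuous, and put $F(s):=\int_s^L\gamma$. Then there is a Lipschitz convex function $f$ on $X$ with the following properties.*

(i) *$\min f=0$ and $E=[0,\pi_R(p(L))]$.*

(ii) *$f(\pi_r(p(s)))\le F(s)$ for $0<r\le R$ and $0\le s\le L$. In particular, $f(x)\le F(0)$.*

(iii) *If $\|z\|<R$ and $v\in\partial f(z)$, then either $\phi(\mathrm d(z,E))\le\|v\|_*$, or*
$$z=t\,p(s)\ \text{ with }0<t\le1,\ 0\le s<L,\quad\text{and}\quad\langle v,w\rangle\le-\gamma(s).\tag{13}$$
*In the second case we also have $\langle v,p(L)\rangle\le0$ if $t<1$.*

*Proof.* Since $F$ is convex and continuous, the function $t\,p(s)\mapsto tF(s)$ is sublinear and continuous on the cone generated by $x$ and $p(L)$. Let $g$ be its restriction to the compact convex set
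$$D:=\operatorname{conv}\{0,x,p(L)\}\cap\mathbb B(0,R).$$
Put $N:=\phi(R)$ and
$$f(z):=\min_{z'\in D}\{g(z')+N\|z-z'\|\}.$$
Then $f$ is convex and Lipschitz, $f\le g$ on $D$, and $f$ and $g$ have the same zeros. This gives (i) and (ii).

Let $z$ and $v$ be as in (iii). We may assume $z\notin E$. If the minimum defining $f(z)$ is attained at some $z'\ne z$, then $f(z')\le f(z)-N\|z-z'\|$. Hence $\|v\|_*\ge N\ge\phi(\mathrm d(z,E))$.

Otherwise $z=t\,p(s)\in D$ with $t>0$ and $s<L$, and $f(z)=g(z)$. Consequently $\langle v,z'-z\rangle\le g(z')-g(z)$ for all $z'\in D$. For small $\delta>0$ we may take $z':=z+\delta w=t\,p(s+\delta/t)$. Letting $\delta\downarrow0$ gives (13). If $t<1$, we may also take $z':=z+\delta p(L)$, and then $g(z')\le g(z)$ by sublinearity. □

In case (13) we have $\|v\|_*\ge\gamma(s)$. If moreover $\|z\|\le r$, then $z\in[0,\pi_r(p(s))]$. Since $E$ is convex and contains $0$, it follows that
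$$\mathrm d(z,E)\le\mathrm d(\pi_r(p(s)),E).\tag{14}$$

**Theorem 4.2.** *Let $\rho,K\ge1$.*

(a) *For the constant gauge, $(\rho,K)$ is admissible for $X$ if and only if $K\ge k_X(\rho)$. Hence it is admissible if and only if $(K,\rho)$ is.*

(b) *For every gauge $\phi$, the pair $(\rho,1)$ is $\phi$-admissible for $X$ if and only if $\rho\ge k(X)$.*

(c) *For every gauge $\phi$, the pair $(1,K)$ is $\phi$-admissible for $X$ if and only if $K\ge k(X)$.*

*In each case, failure is witnessed by a Lipschitz convex function.*

*Proof.* By Theorem 3.2(a), each of the three conditions says that $K\ge k_X(\rho)$ for the pair in question. Sufficiency therefore follows from Theorem 2.2.

Suppose that $K<k_X(\rho)$. By (3) and continuity in the radius, there are $R>\rho$, $x\in\mathbb B(0,1)$ and $y$ such that $q:=\pi_R(y)$ satisfies $\|x-q\|>K\|x-y\|$. Then $\|y\|>R$. The vectors $x$ and $y$ are linearly independent, since otherwise $q$ would lie between them. As in Lemma 3.1, the function $\sigma\mapsto\|x-\sigma y\|$ decreases on $[0,R/\|y\|]$. Hence
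$$\mathrm d(x,[0,q])=\|x-q\|>K\|x-y\|.\tag{15}$$
In each case we apply Lemma 4.1 so that $E=[0,q]$, and we take $\bar x=0$ and $\varepsilon=1$. Condition (1) then needs checking only in case (13).

(a) Take $L:=\|y-x\|$, $w:=(y-x)/L$ and $\gamma\equiv1$. Then (1) holds, while $Kf(x)\le KL<\mathrm d(x,E)$ by (15).

(b) Here $K=1$. Take $L:=\|q-x\|$ and $w:=(q-x)/L$, so that $p(L)=q$. Put $c:=\|x-y\|/L<1$. Since $\|q\|=R>\rho$, there is $s_0\in(0,L)$ with $\|p(s)\|>\rho$ on $[s_0,L]$. Define
$$\gamma(s):=\phi(L-s)\ \text{ for }s<s_0,\qquad\gamma(s):=c\,\phi(L-s)\ \text{ for }s\ge s_0.$$
Let $\|z\|\le\rho$ and let (13) hold. By (14) with $r=R$, we have $\mathrm d(z,E)\le L-s$. If $s<s_0$, then $\|v\|_*\ge\phi(L-s)$ directly.

If $s\ge s_0$, then $t<1$, and so $\langle v,q\rangle\le0$. Since $y-q$ is a positive multiple of $q$,
$$\langle v,x-y\rangle\ge\langle v,x-q\rangle\ge L\gamma(s)=\|x-y\|\,\phi(L-s).$$
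Again $\|v\|_*\ge\phi(L-s)$. Thus (1) holds, but $f(x)\le F(0)<\Phi(L)=\Phi(\mathrm d(x,E))$.

(c) Here $\rho=1$. Take $L$ and $w$ as in (a), and define
$$\omega(s):=\max_{s\le s'\le L}\mathrm d\big(\pi_1(p(s')),[0,q]\big),\qquad\gamma:=\phi\circ\omega.$$
The function $\omega$ is continuous and nonincreasing, and it is positive on $[0,L)$. By (14) with $r=1$, condition (1) holds.

Suppose that (2) holds too. By Lemma 4.1(ii) and the monotonicity of $F$, we then have $\Phi(\omega(s))\le KF(s)$. So $u:=\Phi^{-1}\circ(KF)$ satisfies $u\ge\omega$. The function $u$ is continuous, $u(L)=0$, and on $[0,L)$
$$u'=-K\,\phi(\omega)/\phi(u)\ge-K.$$
It follows that $\mathrm d(x,E)\le\omega(0)\le u(0)\le KL$, which contradicts (15). □

The next theorem shows that $\psi_{\rho,\varepsilon}$ is the largest growth function that follows from (1) in all Banach spaces.

**Theorem 4.3.** *Let $X=\ell_\infty^2$, let $\phi$ be a gauge, $\rho\ge1$ and $0<d\le\varepsilon$. Consider all Lipschitz convex functions $f$ satisfying (1), and all $x\in\mathbb B(\bar x,\varepsilon)$ with $\mathrm d(x,E)=d$. The infimum of $f(x)-\inf f$ over these is $\psi_{\rho,\varepsilon}(d)$.*

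*Proof.* The lower bound is in Theorem 2.2. Replacing $f$ by $f(\varepsilon\,\cdot)/\varepsilon$ and $\phi$ by $\phi(\varepsilon\,\cdot)$, we may assume $\varepsilon=1$.

Let $R>\rho$, $x:=(1,1)$ and $w:=(1,-1)$, and define $L\in(0,1]$ by $m_R(L)=d$. Apply Lemma 4.1 with $\gamma(s):=\phi(d-m_R(s))$. We have
$$\pi_R(p(s))=\big(\min\{1+s,R\},\ 1-m_R(s)\big).$$
The first coordinate varies only where $m_R(s)=s$. So, with $q:=\pi_R(p(L))$,
$$\|\pi_R(p(s))-q\|=d-m_R(s)\qquad(0\le s\le L).$$
By (14) with $r=R$, condition (1) holds at $\bar x=0$. Also $\mathrm d(x,E)=d$, because $\|x-q\|=d$ and the second coordinate is at most $1-d$ on $E$. Finally $f(x)\le F(0)=\psi_{R,1}(d)$. By dominated convergence, this tends to $\psi_{\rho,1}(d)$ as $R\downarrow\rho$. □

**Remark.** Theorem 4.2(a) does not extend to every gauge. Take $X=\ell_\infty^2$, $1<\rho<2$ and $\phi(t)=t^\kappa$ with $\kappa>0$. In the notation above, $m_\rho(s)=\|x-\pi_\rho(p(s))\|\le k_X(\rho)s$, with strict inequality for small $s>0$. Hence $\Phi(d)/\psi_{\rho,1}(d)<k_X(\rho)$ on $(0,1]$. This quotient is continuous and equals $1$ for $d\le\rho-1$. By Theorem 4.3 and scaling, its maximum is the least admissible $K$, which is therefore smaller than $k_X(\rho)$.

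## 5 Convex Inequalities and Weak Sharp Minima

Let $g$ be proper, lower semicontinuous and convex, and let $\bar x\in S:=\{x:g(x)\le0\}$. Write $[g]_+:=\max\{g,0\}$.

**Corollary 5.1.** *If $\|v\|_*\ge\mu>0$ for all $v\in\partial g(x)$ and all $x\in\mathbb B(\bar x,\rho\varepsilon)\setminus S$, then*
$$\mathrm d(x,S)\le k_X(\rho)\,\mu^{-1}[g(x)]_+\quad\forall\,x\in\mathbb B(\bar x,\varepsilon).$$
*For every $X$ and every $\rho\ge1$, the factor $k_X(\rho)$ is the best possible.*

*Proof.* The function $[g]_+$ has $S$ as its set of minimizers, and its subdifferential equals $\partial g$ outside $S$. Apply Theorem 4.2(a) to $\mu^{-1}[g]_+$. The examples in that theorem have minimum $0$, so they may be used as $g$. □

De Figueiredo and Karlovitz [6] proved that $\pi_1$ is nonexpansive exactly when $X$ is a Hilbert space or a *Radon plane*. The latter is a two-dimensional space in which the relation "$\|u\|\le\|u+tw\|$ for all $t\in\mathbb R$" is symmetric in $u$ and $w$. This identifies the spaces in which [14, Corollary 3.4] holds with a single radius.

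**Corollary 5.2.** *For any one gauge $\phi$, the pair $(1,1)$ is $\phi$-admissible for $X$ if and only if $X$ is a Hilbert space or a Radon plane.*

*Proof.* By Theorem 4.2(c), admissibility means that $k(X)=1$. □

For weak sharp minima of order $\kappa+1$ we obtain the following.

**Corollary 5.3.** *Let $f$ be proper, lower semicontinuous and convex, $\bar x\in E$ and $\mu,\kappa>0$. If $\mu\,\mathrm d(x,E)^\kappa\le\|v\|_*$ for all $v\in\partial f(x)$ and all $x\in\mathbb B(\bar x,\varepsilon)$, then*
$$f(x)-f(\bar x)\ge\frac{\mu}{(\kappa+1)\,k(X)}\,\mathrm d(x,E)^{\kappa+1}\quad\forall\,x\in\mathbb B(\bar x,\varepsilon).$$
*The constant is the best possible in every $X$.*

*Proof.* Apply Theorem 4.2(c) with $\phi(t)=\mu t^\kappa$. □

**Remark.** The constant in [14, Corollary 5.4] is $\mu\kappa^\kappa/(\kappa+1)^{\kappa+1}$, obtained after halving the radius. For convex functions it is valid on the whole ball exactly when $k(X)\le(1+1/\kappa)^\kappa$. It is therefore valid there in all Banach spaces exactly when $\kappa\ge1$. For $\kappa=1$ it equals $\mu/4$, as in [1], and this is the exact constant on the whole ball in every space that is not uniformly nonsquare.

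The number $k(X)$ also governs the passage from the Kurdyka–Łojasiewicz inequality to an error bound, which [3, Theorem 5] treats in Hilbert spaces.

**Theorem 5.4.** *Let $\chi$ be a concave homeomorphism of $\mathbb R_+$ that is $C^1$ on $(0,\infty)$. Let $f$ be proper, lower semicontinuous and convex, with $f(\bar x)=\min f=0$. Suppose that*
$$\chi'(f(x))\,\|v\|_*\ge1\quad\forall\,v\in\partial f(x),\ \forall\,x\in\mathbb B(\bar x,\rho\varepsilon)\setminus E.$$
*If $(\rho,K)$ is $(1,k(X))$ or $(k(X),1)$, then $\mathrm d(x,E)\le K\chi(f(x))$ on $\mathbb B(\bar x,\varepsilon)\cap\operatorname{dom}f$. For each $\chi$, both statements fail if $k(X)$ is replaced by a number in $[1,k(X))$.*

*Proof.* Assume $\bar x=0$, and put $k:=k(X)$ and $h:=\chi\circ f$, with $\chi(\infty):=\infty$. Then $h\circ\pi_R\le h$ for all $R>0$.

Suppose that $z\in\mathbb B(0,\rho\varepsilon)$ minimizes $h+\nu\|\cdot-z\|$ over $X$, where $0<\nu<1$. Then $z\in E$. Otherwise, by the concavity of $\chi$, the point $z$ would minimize $\chi'(f(z))f+\nu\|\cdot-z\|$, and (P) would contradict the hypothesis.

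Fix $\nu\in(0,1)$, $r\in(0,\varepsilon)$ and $x\in\mathbb B(0,r)\cap\operatorname{dom}f$.

If $(\rho,K)=(1,k)$, apply Ekeland's principle to $h$ on $\mathbb B(0,r)$, from $x$, with constant $\nu/k$. By (4), the resulting point $z$ satisfies
$$h(z')\ge h(\pi_r(z'))\ge h(z)-\nu\|z'-z\|\quad\forall\,z'\in X.$$
So $z\in E$ and $(\nu/k)\,\mathrm d(x,E)\le h(x)$.

If $(\rho,K)=(k,1)$, put $R:=kr$ and $G:=h+\nu\|\cdot-x\|$. Since $k_X(k)=1$, inequality (4) gives $G\circ\pi_R\le G$. Choose $\delta>0$ with $\nu+k\delta<1$, and apply Ekeland's principle to $G$ on $\mathbb B(0,R)$, from $x$, with constant $\delta$. The resulting point $z$ satisfies $G(z)\le h(x)$ and
$$G(z')\ge G(\pi_R(z'))\ge G(z)-k\delta\|z'-z\|\quad\forall\,z'\in X.$$
Hence $z$ minimizes $h+(\nu+k\delta)\|\cdot-z\|$. So $z\in E$ and $\nu\,\mathrm d(x,E)\le h(x)$.

In both cases let $\nu\uparrow1$, and pass to the closed ball as in Theorem 2.2.

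For the last assertion, take a counterexample $f_0$ from Theorem 4.2(a) and put $f:=\chi^{-1}\circ f_0$. This function is convex and continuous. By the chain rule, $\chi'(f(z))\,\partial f(z)=\partial f_0(z)$ for $z\notin E$. So $f$ satisfies the hypothesis and violates the conclusion. □

## 6 Conclusion

For convex functions, the loss of radius in local error bound theorems is governed by the radial retraction of the space. For linear error bounds we determined all admissible pairs of radius and modulus in every Banach space. They form a set that is symmetric in the two parameters and is the same for $X$ and $X^*$. For an arbitrary gauge we determined the two extreme cases in every space, and the best growth function over all spaces for every radius. For a nonconstant gauge in a general space with $1<\rho<k(X)$, we have only the upper bounds on the least admissible $K$ that follow from Theorem 2.2, and its exact value remains open.
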